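\documentclass{article}
\usepackage{geometry}
\usepackage{amsmath,amsthm,amssymb}

\newcommand{\diag}{\operatorname{diag}}
\renewcommand{\div}{\operatorname{div}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\B}{\mathcal{B}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\Sm}{\mathcal{S}}
\newcommand{\tn}[1]{|\!|\!|#1|\!|\!|}

\newtheorem{Lemma}{Lemma}
\newtheorem{Theorem}{Theorem}
\newtheorem{Proposition}{Proposition}

\begin{document}

\title{Matrix-free Monolithic Multigrid for Generalized Stokes Problems:\\
W-cycle Convergence Independent of the Domain\\ and of Quasi-monotone Coefficient Jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the matrix-free monolithic multigrid method of Jodlbauer, Langer, Wick, and Zulehner
for $\mathcal{Q}_k$-$\mathcal{Q}_{k-1}$ discretizations of Stokes and generalized Stokes problems
with no-slip conditions in two and three dimensions. The meshes are uniform refinements of a
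shape-regular, possibly graded macro mesh. Viscosity and density are of controlled variation inside
the macro elements and jointly quasi-monotone between them. We prove that the W-cycle attains any
prescribed convergence rate if the number of smoothing steps is large enough and the coarsest mesh is
a sufficiently fine refinement of the macro mesh. Both numbers can be fixed from local data alone.
They do not depend on the domain, its inf-sup constant, the number of levels, the time step, or the
size of the coefficient jumps. No elliptic regularity is assumed. An example on long channels shows
that the resolution of the coarsest mesh cannot be removed from our estimate.
\end{abstract}

\section{Introduction}
\label{sec:intro}

Slow viscous flow, and each step of an implicit time discretization of such a flow, is governed by
the system
\begin{equation}
\label{eq:stokes}
 -\div(\mu\,\D u)+\gamma\varrho\,u+\nabla p=f,\quad \div u=0\ \text{ in }\Omega,\qquad u=0\ \text{ on }\partial\Omega ,
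\end{equation}
in a bounded Lipschitz domain $\Omega\subset\mathbb{R}^d$, $d\in\{2,3\}$. Here $\D u$ is either the
gradient $\nabla u$ or its symmetric part $\varepsilon(u)$. The parameter $\gamma\ge0$ is
proportional to the inverse time step, and $\gamma=0$ is the Stokes problem. In channels and
perforated domains the inf-sup (LBB) constant of $\Omega$ can be arbitrarily small. In two-phase flow
and fluid-structure interaction the viscosity $\mu$ and the density $\varrho$ jump by orders of
magnitude. We are interested in solvers for the finite element system
\begin{equation}
\label{eq:system}
 \begin{pmatrix}A&B^T\\ B&0\end{pmatrix}\begin{pmatrix}\mathbf u\\ \mathbf p\end{pmatrix}
 =\begin{pmatrix}\mathbf f\\ \mathbf g\end{pmatrix}
\end{equation}
whose convergence is affected by neither difficulty.

Block preconditioners for \eqref{eq:system} need an approximation of the Schur complement, and the
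usual one, the pressure mass matrix, deteriorates with the LBB constant; see, e.g., \cite{XGX}.
Pressure blocks adapted to the geometry have recently been constructed in \cite{SKKM,XXG}. For
interface problems we refer to \cite{OPR}.

Monolithic multigrid methods need no global approximation of the Schur complement. Their analysis by
a smoothing and an approximation property \cite{Hackbusch} goes back to Verf\"urth \cite{VerfuerthMG}.
Jodlbauer, Langer, Wick, and Zulehner \cite{JLWZ} use the symmetric inexact Uzawa smoother
\begin{equation}
\label{eq:uzawa}
\begin{aligned}
 \hat{\mathbf u}&=\mathbf u^j+\hat A^{-1}(\mathbf f-A\mathbf u^j-B^T\mathbf p^j),\\
 \mathbf p^{j+1}&=\mathbf p^j+\hat S^{-1}(B\hat{\mathbf u}-\mathbf g),\\
 \mathbf u^{j+1}&=\mathbf u^j+\hat A^{-1}(\mathbf f-A\mathbf u^j-B^T\mathbf p^{j+1})
\end{aligned}
\end{equation}
analyzed in \cite{SZ,DJRWZ}, and realize $\hat A^{-1}$ and $\hat S^{-1}$ by matrix-free
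Chebyshev-Jacobi iterations. Under $H^2\times H^1$ regularity they obtain the W-cycle rate
$c/\sqrt m$ for sufficiently many smoothing steps $m$. The constant $c$ is independent of the level,
but its dependence on $\Omega$, $\gamma$, $\mu$, and $\varrho$ is not controlled.

Olshanskii \cite{Olshanskii} and Takacs \cite{Takacs} proved robustness in $\gamma$ for constant
coefficients under full regularity. The latter result covers \eqref{eq:uzawa} on convex polygons.
Brenner, Li, and Sung \cite{BLS} treat nonconvex domains. Their smoothers contain an optimal
preconditioner for the Laplacian, and their constants depend on the domain. Robustness of monolithic
methods with respect to viscosity jumps has been observed numerically in \cite{WK,Saye}. We know of no
convergence proof for such a method that is uniform in the domain or in the jumps.

In this paper we give such a proof for the method of \cite{JLWZ}. Let the coarsest mesh of the cycle
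result from $\ell_0$ uniform refinements of a shape-regular macro mesh. Under the local assumptions
(A1)--(A3) of Section~\ref{sec:fem}, which include joint quasi-monotonicity of $\mu$ and $\varrho$,
Theorem~\ref{thm:main} bounds the convergence rate of the W-cycle by
\[
 C\,(\log m)^5\,\big(m^{-\theta}+2^{-\theta\ell_0}\big),
\]
provided that this number is at most one and $\ell_0$ exceeds a local threshold. The constants $C$ and
$\theta>0$ depend only on $d$, the polynomial degrees, and the constant in (A1)--(A3). Thus one choice
of $m$ and $\ell_0$ serves for all admissible domains, time steps, and contrasts. The exponent $\theta$
is not explicit and is smaller than $1/2$. For a fixed $H^2$-regular problem, the bound of \cite{JLWZ}
therefore decays faster in $m$ than ours.

The main new tool is an approximation property (Theorem~\ref{thm:approx}) that involves no global
stability or regularity constant. We obtain it by applying Widman's hole-filling idea \cite{Widman}
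to the level index instead of the radius of a ball. Quasi-monotonicity and the associated
interpolation operators come from the scalar theory \cite{DSW,Petzoldt}, as do strengthened
Cauchy-Schwarz inequalities and multilevel norm estimates \cite{Xu,Oswald}. Fractional discrete norms
are a classical device for problems with reduced regularity \cite{Hackbusch,TZ}.

Section~\ref{sec:fem} fixes the discretization and the assumptions. Section~\ref{sec:mg} states the
convergence theorem and derives it from an approximation and a smoothing property.
Section~\ref{sec:channel} treats long channels, and Section~\ref{sec:concl} lists open questions.
The local inf-sup conditions are proved in Appendix~\ref{app}.

\section{Mixed Variational Formulation and Discretization}
\label{sec:fem}

Let $V=H^1_0(\Omega)^d$. Up to the sign of the pressure, the weak form of \eqref{eq:stokes} is given
by the symmetric bilinear form
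\[
 \B((u,p),(v,q))=a(u,v)+b(v,p)+b(u,q),
\]
where
\[
 a(u,v)=\int_\Omega\mu\,\D u:\D v+\gamma\varrho\,u\cdot v,\qquad b(v,q)=\int_\Omega q\div v .
\]
We write $\|v\|_a=a(v,v)^{1/2}$, and $\|\cdot\|_\omega$ for the $L^2$ norm on a set $\omega$.

Let $\T_0$ be a conforming mesh of $\Omega$ consisting of macro elements $T=F_T([0,1]^d)$ of diameter
$h_T$, with bilinear or trilinear maps $F_T$. The mesh $\T_j$ consists of the images
$\tau=F_\tau([0,1]^d)$ of the dyadic subcubes of side length $2^{-j}$. For $\tau\in\T_j$ with
$\tau\subset T$ we put $h_j|_\tau=h_\tau=2^{-j}h_T$. A face is an edge if $d=2$. We assume that the
following conditions hold with some $\Lambda\ge1$.

\begin{description}
\item[(A1)] \emph{Shape regularity.} $|F_T(\hat\xi)-F_T(\hat\xi')|\ge\Lambda^{-1}h_T|\hat\xi-\hat\xi'|$
for all $T$ and all $\hat\xi,\hat\xi'\in[0,1]^d$.

\item[(A2)] \emph{Variation inside macro elements.} For each $T$ there are numbers
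$\mu_T,\varrho_T>0$ such that $g=\mu/\mu_T$ and $g=\varrho/\varrho_T$ satisfy
$\Lambda^{-1}\le g\le\Lambda$ in $T$. The total variation of $g$ in the interior of any element
$\tau\subset T$, of any level, is at most $\Lambda h_\tau^{d-1}$.

\item[(A3)] \emph{Joint quasi-monotonicity.} An \emph{ascending chain} at $\xi\in\overline\Omega$ is a
sequence of macro elements containing $\xi$ in which each element $T$ and its successor $T'$ share a
face and satisfy $\mu_T\le\Lambda\mu_{T'}$ and $\varrho_T\le\Lambda\varrho_{T'}$. For every $\xi$
there is an element $T_\xi^-$ from which every $T\ni\xi$ can be reached by such a chain. If
$\xi\in\Omega$, there is an element $T_\xi^+$ that can be reached from every $T\ni\xi$. If
$\xi\in\partial\Omega$, then from every $T\ni\xi$ one can reach an element with a boundary face
containing $\xi$.
\end{description}

For $\gamma=0$ we set $\varrho=1$. Nothing is assumed about the number of macro elements or their
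global arrangement, and $\T_0$ need not be quasi-uniform. Condition (A2) admits Lipschitz variation
and also bounded jumps across surfaces that no mesh resolves. Condition (A3) holds in the following
two cases, since the elements of a Lipschitz set that contain a given point are connected through
faces.
\begin{enumerate}
\item The numbers $\mu_T$ and $\varrho_T$ change at most by the factor $\Lambda$ across each face.
The global contrast is arbitrary.
\item There are two phases with constant coefficients, $\mu_1\le\Lambda\mu_2$ and
$\varrho_1\le\Lambda\varrho_2$. Both are Lipschitz sets composed of macro elements, and the interface
does not meet $\partial\Omega$. The ratios $\mu_2/\mu_1$ and $\varrho_2/\varrho_1$ may be arbitrarily
large, and there may be any number of inclusions of either phase.
\end{enumerate}

Fix $k\ge2$. Let $\mathcal Q_k(\tau)$ be the mapped tensor-product polynomials. The Taylor-Hood spaces
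\[
 V_j=\{v\in V: v|_\tau\in\mathcal Q_k(\tau)^d\ \forall\tau\in\T_j\},\qquad
 Q_j=\{q\in C(\overline\Omega): q|_\tau\in\mathcal Q_{k-1}(\tau)\ \forall\tau\in\T_j\}
\]
are nested. The system \eqref{eq:system} on level $j$ represents $\B$ on
$X_j=V_j\times(Q_j/\mathbb R)$.

The symbols $\lesssim$, $\gtrsim$, and $\sim$ hide constants that depend only on $d$, $k$, $\Lambda$,
and, where the smoother is involved, on the constant $c_S$ in \eqref{eq:S} below.

By (A1), the number of elements containing a point is $\lesssim1$. Hence touching elements have
comparable sizes, and chains may be taken of bounded length. With $\mu_\tau=\mu_T$ and
$\varrho_\tau=\varrho_T$ for $\tau\subset T$, condition (A3) carries over to every $\T_j$, with
distinguished elements $\tau^\pm_\xi\subset T^\pm_\xi$. All elements are John domains with a uniform
constant. Therefore Korn's inequality \cite{DRS} holds in the form
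\begin{equation}
\label{eq:korn}
 \inf_{r\text{ rigid motion}}\big(\|\nabla(v-r)\|_\tau+h_\tau^{-1}\|v-r\|_\tau\big)\lesssim\|\D v\|_\tau ,
 \qquad v\in H^1(\tau)^d.
\end{equation}
Note that $\mathcal Q_1(\tau)$ contains the affine functions.

For $\tau\in\T_j$ we have $|DF_\tau(\hat\xi)^{-1}DF_\tau(\hat\xi')-I|\lesssim2^{-j}$. Let $\ell_*$ be
the first level from which on this quantity is at most the small number $\epsilon_0(d,k,\Lambda)$
chosen in Appendix~\ref{app}. Then $\ell_*\lesssim1$, and $\ell_*=0$ for meshes of parallelograms or
parallelepipeds.

We use the piecewise constant weights $w_j=\mu_Th_j^{-2}+\gamma\varrho_T$ and $\nu_j=h_j^2w_j$.
For velocities $v$ and pressures $q$, let
\begin{align*}
 \|v\|_j&=\|w_j^{1/2}v\|_\Omega, & \|v\|_{1,j}^2&=\|\mu^{1/2}\nabla v\|_\Omega^2+\|v\|_j^2,\\
 \|q\|_j&=\|\nu_j^{-1/2}q\|_\Omega, & |q|_j&=\|w_j^{-1/2}\nabla q\|_\Omega .
\end{align*}
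For $x=(u,p)\in X_j$ we put
\[
 \|x\|_j^2=\|u\|_j^2+\min_{c\in\mathbb R}\|p-c\|_j^2,\qquad \|x\|_a=\|u\|_a,\qquad |x|_j=\|u\|_a+|p|_j .
\]
In all cases $\|\cdot\|_j\le\|\cdot\|_{j+1}\le2\|\cdot\|_j$ and $|\cdot|_j\sim|\cdot|_{j+1}$.
Inverse inequalities give, for $v\in V_j$ and $q\in Q_j$,
\begin{equation}
\label{eq:inv}
 \|\nu_j^{1/2}\D v\|_\Omega\lesssim\|v\|_a\lesssim\|v\|_{1,j}\lesssim\|v\|_j,\qquad |q|_j\lesssim\|q\|_j .
\end{equation}
From the first of these bounds and from $b(v,q)=-\int_\Omega v\cdot\nabla q$ we get
\begin{equation}
\label{eq:b}
 |b(v,\zeta)|\lesssim\|v\|_a\|\zeta\|_j\quad(\zeta\in L^2(\Omega)),\qquad |b(v,q)|\le\|v\|_j\,|q|_j .
\end{equation}
Finally, summing the first estimate of Lemma~\ref{lem:infsup} over the elements of $\T_{\ell-1}$
gives the weighted Bercovier-Pironneau inequality
\begin{equation}
\label{eq:BP}
 |q|_\ell\lesssim\sup_{0\ne v\in V_\ell}\frac{b(v,q)}{\|v\|_\ell}\qquad\text{for } q\in Q_\ell,\ \ell\ge\ell_*+1 .
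\end{equation}
In particular, $\B$ is nondegenerate on $X_\ell$ for these $\ell$. The LBB condition on $\Omega$ will
not be used.

\section{Matrix-free Geometric Multigrid Solvers}
\label{sec:mg}

\subsection{Multigrid Algorithm and its Convergence}
\label{subsec:alg}

We consider the W-cycle on the levels $\ell\ge\ell_0$ with the canonical embedding as prolongation,
its transpose as restriction, and an exact solve on level $\ell_0$. It performs $m'$ pre-smoothing and
$m$ post-smoothing steps \eqref{eq:uzawa}. Let $L_V$ and $L_Q$ be the Gram matrices of
$\|\cdot\|_\ell$ on $V_\ell$ and $Q_\ell$. On each level, the symmetric matrices $\hat A$ and $\hat S$
are required to satisfy
\begin{equation}
\label{eq:S}
 \hat A\ge A,\quad \hat S\ge B\hat A^{-1}B^T,\qquad
 c_S^{-1}L_V\le\hat A\le c_SL_V,\quad c_S^{-1}L_Q\le\hat S\le c_SL_Q .
\end{equation}
Lemma~\ref{lem:cheb} verifies this for the Chebyshev-Jacobi smoothers of \cite{JLWZ}.

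Let $\Sm_\ell$ be the iteration operator of the smoother on $X_\ell$. Let $\Pi:X_\ell\to X_{\ell-1}$
be the Ritz projection, defined by $\B(x-\Pi x,y)=0$ for all $y\in X_{\ell-1}$. The iteration operator
of the W-cycle is
\begin{equation}
\label{eq:W}
 M_{\ell_0}=0,\qquad M_\ell=\Sm_\ell^{m}\,\big(I-\Pi+M_{\ell-1}^2\Pi\big)\,\Sm_\ell^{m'}\quad(\ell>\ell_0).
\end{equation}
We regard $X_\ell$ as a Hilbert space with norm $\|\cdot\|_\ell$, and define the self-adjoint
operator $K_\ell$ by $(K_\ell x,y)_\ell=\B(x,y)$. With $H_\ell=|K_\ell|+m^{-1}I$, contraction will be
shown in the norm
\[
 \tn{x}_\ell=\|x\|_a+\|H_\ell^{-1/2}K_\ell x\|_\ell+m^{1/4}\|K_\ell x\|_\ell .
\]

\begin{Theorem}
\label{thm:main}
Assume (A1)--(A3) and \eqref{eq:S}. Let $\gamma\ge0$, $\ell_0\ge\ell_*+1$, $m\ge3$, and
$0\le m'\le m$.
\begin{enumerate}
\item[(a)] There are constants $\theta=\theta(d,k,\Lambda)>0$ and $C=C(d,k,\Lambda,c_S)$ with the
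following property. If
\[
 \sigma:=C(\log m)^5\big(m^{-\theta}+2^{-\theta\ell_0}\big)\le1,
\]
then, for all $\ell>\ell_0$, $x\in X_\ell$, and $n\ge1$,
\[
 \tn{M_\ell x}_\ell\le\sigma\,\tn{x}_\ell\qquad\text{and}\qquad
 |M_\ell^nx|_\ell\le C\sqrt m\,\sigma^n\,|x|_\ell .
\]
The spectral radius of $M_\ell$ is at most $\sigma$, also if the numbers of pre- and post-smoothing
steps are interchanged.
\item[(b)] The same holds with $\sigma=C(\log m)^5m^{-\theta}$ if $C$ may depend in addition on
$\T_0$, $\mu$, and $\varrho$. It remains independent of $\gamma$, $\ell_0$, $\ell$, $m$, and $m'$.
\end{enumerate}
\end{Theorem}

To reach a prescribed rate in (a), one first chooses $m$ and then $\ell_0$. Both depend only on that
rate and on $d$, $k$, $\Lambda$, $c_S$. The coarsest mesh then has a fixed number of elements per
macro element. Part (b) covers all sufficiently large $m$ on a fixed, possibly nonconvex domain. The
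proof is completed in Subsection~\ref{subsec:proof}.

\subsection{Approximation Property}
\label{subsec:approx}

For $x\in X_\ell$, let
\[
 e(x)=\min_{y\in X_{\ell-1}}\|x-y\|_\ell .
\]
The coarse grid correction is controlled by this distance.

\begin{Lemma}
\label{lem:stab}
Let $x,y\in X_\ell$. For $\ell\ge\ell_*+1$,
\begin{equation}
\label{eq:equiv}
 |x|_\ell\sim\|x\|_a+\|K_\ell x\|_\ell,\qquad |x|_\ell^2\lesssim\|K_\ell x\|_\ell\|x\|_\ell\lesssim\|x\|_\ell^2 .
\end{equation}
For $\ell\ge\ell_*+2$,
\begin{equation}
\label{eq:cea}
 |x-\Pi x|_\ell\lesssim e(x),\qquad |\B(x-\Pi x,y)|\lesssim e(x)\,e(y).
\end{equation}
\end{Lemma}

\begin{proof}
Let $x=(u,p)$. By \eqref{eq:inv} and \eqref{eq:b},
$\|K_\ell x\|_\ell\lesssim|x|_\ell\lesssim\|x\|_\ell$. Inserting $b(v,p)=\B(x,(v,0))-a(u,v)$ into
\eqref{eq:BP} gives $|p|_\ell\lesssim\|K_\ell x\|_\ell+\|u\|_a$. With the isometry $J(u,p)=(u,-p)$ we
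have
\begin{equation}
\label{eq:J}
 \|x\|_a^2=\B(x,Jx),
\end{equation}
and \eqref{eq:equiv} follows.

Next, $\|K_{\ell-1}\Pi x\|_{\ell-1}\le2\|K_\ell x\|_\ell\lesssim\|x\|_\ell$ and
$\|\Pi x\|_a^2=\B(x,J\Pi x)\lesssim\|x\|_\ell|\Pi x|_\ell$. Using \eqref{eq:equiv} on level $\ell-1$,
we obtain $|\Pi x|_\ell\lesssim\|x\|_\ell$, and hence $|x-\Pi x|_\ell\lesssim\|x\|_\ell$. The left-hand
side does not change if an element of $X_{\ell-1}$ is subtracted from $x$. This proves the first
estimate in \eqref{eq:cea}. The second follows from the first, because any element of $X_{\ell-1}$
may also be subtracted from $y$.
\end{proof}

The next theorem takes the place of elliptic regularity. It says that an error with a small residual
is close to the coarse space, compared with its energy.

\begin{Theorem}
\label{thm:approx}
Assume (A1)--(A3). There is $s=s(d,k,\Lambda)\in(0,1]$ such that
\[
 e(x)\lesssim2^{-sn}\|x\|_a+2^{n}\|K_\ell x\|_\ell
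\]
for all $x\in X_\ell$ and all integers $n$ with $2\le n\le\ell-\ell_*$. In particular,
$e(x)\lesssim|x|_\ell$ for $\ell\ge\ell_*+2$.
\end{Theorem}

\subsubsection{Multilevel Decompositions}

Let $E_j$ be the $L^2$ projection onto the piecewise constants on $\T_j$. Let $Z_j=\ker E_j$ be the
scalar or vector functions with mean zero on each element of $\T_j$. By
$\beta_\tau\in\mathcal Q_2(\tau)\cap H^1_0(\tau)$ we denote the bubble function with
$\int_\tau\beta_\tau=1$.

\begin{Lemma}
\label{lem:vel}
There are linear projections $I_j$ of $V$ onto $V_j$, $j\ge0$, with $v-I_jv\in Z_j$ and
\[
 \|v-I_jv\|_{1,j}\lesssim\|v\|_a,\qquad \sum_{j\ge1}\|I_jv-I_{j-1}v\|_j^2\lesssim\|v\|_a^2
 \qquad\text{for all }v\in V.
\]
\end{Lemma}

\begin{proof}
Let $\pi_\tau$ be the $L^2(\tau)$ projection onto $\mathcal Q_k(\tau)^d$. Let $\tilde v\in V_j$ take
the value $(\pi_{\tau_\xi^+}v)(\xi)$ at each interior Lagrange node $\xi$, and set
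\[
 I_jv=\tilde v+\sum_{\tau\in\T_j}\beta_\tau\int_\tau(v-\tilde v).
\]
This is a projection that preserves element means, and it is defined for all $v\in L^2(\Omega)^d$.
Since $\varrho_\tau\lesssim\varrho_{\tau_\xi^+}$ for $\xi\in\tau$,
\begin{equation}
\label{eq:Imass}
 \varrho_\tau\|I_jv\|_\tau^2\lesssim\sum_{\tau'\cap\tau\ne\emptyset}\varrho_{\tau'}\|\pi_{\tau'}v\|_{\tau'}^2 .
\end{equation}
For $v\in V$, put
$\delta_\tau(v)^2=h_\tau^{-2}\|v-\pi_\tau v\|_\tau^2+h_\tau^{-1}\|v-\pi_\tau v\|_{\partial\tau}^2$.
On a common face of $\tau'$ and $\tau''$, an inverse inequality gives the pointwise bound
$|\pi_{\tau'}v-\pi_{\tau''}v|\lesssim h_{\tau'}^{1-d/2}(\delta_{\tau'}(v)+\delta_{\tau''}(v))$. On a
boundary face of $\tau'$ it gives $|\pi_{\tau'}v|\lesssim h_{\tau'}^{1-d/2}\delta_{\tau'}(v)$. At each
node $\xi$ of $\tau$, we add these bounds along an ascending chain from $\tau$ to $\tau_\xi^+$, or to
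the boundary. The bubble term is bounded by a multiple of $\|\pi_\tau v-\tilde v\|_\tau$. Therefore
\begin{equation}
\label{eq:Ivisc}
 \mu_\tau h_\tau^{-2}\|\pi_\tau v-I_jv\|_\tau^2\lesssim\sum_{\tau'\cap\tau\ne\emptyset}\mu_{\tau'}\delta_{\tau'}(v)^2 .
\end{equation}
As $\pi_\tau$ reproduces rigid motions, \eqref{eq:korn} yields
$\delta_\tau(v)+\|\nabla(v-\pi_\tau v)\|_\tau\lesssim\|\D v\|_\tau$. Together with \eqref{eq:Imass},
\eqref{eq:Ivisc}, and an inverse inequality, this proves the first estimate. For the second one we
treat the two terms of $w_j$ separately.

\emph{Viscous term.} Fix $T\in\T_0$ and let
$\Delta_j(v)^2=\sum_{\tau\in\T_j,\tau\subset T}\delta_\tau(v)^2$. By \eqref{eq:Ivisc} and
\eqref{eq:korn} on $T$, it suffices to show $\sum_j\Delta_j(v)^2\lesssim\|\nabla v\|_T^2$ for
$v\in H^1(T)^d$. We have
\[
 \delta_\tau(v)^2\sim\inf_{r\in\mathcal Q_k(\tau)^d}\big(h_\tau^{-2}\|v-r\|_\tau^2+h_\tau^{-1}\|v-r\|_{\partial\tau}^2\big),
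\]
so we may pull back and assume $T=[0,1]^d$. Write the cosine series of $v$ as a constant plus
$\sum_{n\ge0}v_n$, where $v_n$ collects the wave vectors of length in $[2^n,2^{n+1})$. Then
$\sum_n\|\nabla v_n\|_T^2=\|\nabla v\|_T^2$. For $n\le j$, the Bramble-Hilbert lemma gives
$\Delta_j(v_n)\lesssim2^{-j}\|\nabla^2v_n\|_T\lesssim2^{n-j}\|\nabla v_n\|_T$. For $n>j$, the choice
$r=0$ and the multiplicative trace inequality give
\[
 \Delta_j(v_n)^2\lesssim4^j\|v_n\|_T^2+2^j\|v_n\|_T\|\nabla v_n\|_T\lesssim2^{j-n}\|\nabla v_n\|_T^2 .
\]
Hence $\Delta_j(v)\lesssim\sum_n2^{-|j-n|/2}\|\nabla v_n\|_T$, and Young's convolution inequality
proves the claim.

\emph{Mass term.} Let $\|v\|_\varrho^2=\sum_T\varrho_T\|v\|_T^2$. We now use the decomposition
$v=\sum_nv_n$ with $v_0=E_0v$ and $v_n=(E_n-E_{n-1})v$, which is orthogonal for this norm.

For $n>j$ we have $v_n\in Z_{n-1}$. Thus
$\int_\tau v_n\cdot r=\int_\tau v_n\cdot(r-E_{n-1}r)\lesssim2^{j-n}\|v_n\|_\tau\|r\|_\tau$ for
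$\tau\in\T_j$ and $r\in\mathcal Q_k(\tau)^d$. By \eqref{eq:Imass},
$\|I_jv_n\|_\varrho\lesssim2^{j-n}\|v_n\|_\varrho$.

For $n\le j$, the function $v_n-I_jv_n$ vanishes on all $\tau\in\T_j$ that touch no face of $\T_n$.
The other elements and their neighbors fill a fraction $\lesssim2^{n-j}$ of each element of $\T_n$,
on which $v_n$ is constant. By \eqref{eq:Imass},
$\|v_n-I_jv_n\|_\varrho\lesssim2^{-(j-n)/2}\|v_n\|_\varrho$.

Altogether, $\|(I_j-I_{j-1})v_n\|_\varrho\lesssim2^{-|j-n|/2}\|v_n\|_\varrho$. Young's inequality
gives $\sum_j\|(I_j-I_{j-1})v\|_\varrho^2\lesssim\|v\|_\varrho^2$.
\end{proof}

In the corresponding result for the pressure it is essential that the approximation error is detected
by test functions from $Z_j$.

\begin{Lemma}
\label{lem:pres}
Let $\ell_*\le j<\ell$ and $q\in Q_\ell$. There is $R_jq\in Q_{j+1}$ with $q-R_jq\in Z_j$ and
\[
 \|q-R_jq\|_j\lesssim\sup_{0\ne v\in V_\ell\cap Z_j}\frac{b(v,q)}{\|v\|_{1,j}},\qquad
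 |R_jq|_j\lesssim\sup_{0\ne v\in V_\ell}\frac{b(v,q)}{\|v\|_{1,j}} .
\]
\end{Lemma}

\begin{proof}
Denote the first supremum by $\kappa$. Let $\omega$ run through the elements of $\T_j$ and the unions
of two elements with a common face. Let $V_\ell(\omega)$ consist of the functions in $V_\ell$
supported in $\omega$, and put
\[
 \nu_\omega=\max_\omega\nu_j,\qquad
 \kappa_\omega=\max\{b(v,q):v\in V_\ell(\omega)\cap Z_j,\ \|\nabla v\|_\omega\le1\}.
\]
By Friedrichs' inequality, the maximizers $v_\omega$ satisfy
$\|v_\omega\|_{1,j}^2\lesssim\nu_\omega$. The patches have bounded overlap, so testing with
$\sum_\omega\kappa_\omega\nu_\omega^{-1}v_\omega$ gives
\begin{equation}
\label{eq:patch}
 \sum_\omega\nu_\omega^{-1}\kappa_\omega^2\lesssim\kappa^2 .
\end{equation}
Let $r_\tau$ be the affine function with $\nabla r_\tau=\int_\tau\beta_\tau\nabla q$ and
$\int_\tau(q-r_\tau)=0$. For $v\in V_\ell(\omega)$, the function
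$v^0=v-\sum_{\tau\subset\omega}\beta_\tau\int_\tau v$ lies in $V_\ell(\omega)\cap Z_j$. It satisfies
$\|\nabla v^0\|_\omega\lesssim\|\nabla v\|_\omega$ and
\begin{equation}
\label{eq:v0}
 b(v^0,q)=-\sum_{\tau\subset\omega}\int_\tau v\cdot\nabla(q-r_\tau).
\end{equation}
For $\omega=\tau$ the right-hand side is $b(v,q-r_\tau)$. Hence Lemma~\ref{lem:infsup} gives
\begin{equation}
\label{eq:qr}
 \|q-r_\tau\|_\tau\lesssim\kappa_\tau .
\end{equation}

Now let $\omega=\tau\cup\tau'$, with common face $\Gamma$ and unit normal $\mathbf n$ pointing out of
$\tau$. Integration by parts turns \eqref{eq:v0} into
\[
 \int_\Gamma(r_\tau-r_{\tau'})\,v\cdot\mathbf n
 =b(v^0,q)-\int_\tau(q-r_\tau)\div v-\int_{\tau'}(q-r_{\tau'})\div v .
\]
We choose $v=\psi\,\tilde r\,\mathbf n_0$. Here $\psi$ is the multilinear hat function of $\T_{j+1}$
at the center of $\Gamma$, and $\mathbf n_0$ is the normal at that point. The function $\tilde r$
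extends $(r_\tau-r_{\tau'})|_\Gamma$ constantly in the transversal reference coordinate of each of the
two elements. Then $v\in V_\ell(\omega)$ because $k\ge2$, and
$\|\nabla v\|_\omega\lesssim h_\tau^{-1/2}\|r_\tau-r_{\tau'}\|_\Gamma$. Since
$\mathbf n\cdot\mathbf n_0\ge1/2$ for $j\ge\ell_*$, the left-hand side is
$\gtrsim\|r_\tau-r_{\tau'}\|_\Gamma^2$. With \eqref{eq:qr} and
$\kappa_\tau,\kappa_{\tau'}\le\kappa_\omega$ we obtain
\begin{equation}
\label{eq:jump}
 h_\tau^{1/2}\|r_\tau-r_{\tau'}\|_\Gamma\lesssim\kappa_\omega .
\end{equation}

Let $\tilde q$ be the continuous, piecewise multilinear function on $\T_j$ with the value
$r_{\tau_\xi^-}(\xi)$ at each vertex $\xi$. We get $R_jq$ by adding, on each $\tau$, that multiple of
the hat function of $\T_{j+1}$ at the center of $\tau$ which restores the mean of $q$. All pairs
$\omega$ of consecutive elements in an ascending chain from $\tau_\xi^-$ to $\tau$ satisfy
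$\nu_\omega\lesssim\nu_\tau$. Adding \eqref{eq:jump} along these chains and using \eqref{eq:patch},
we find
\begin{equation}
\label{eq:Rr}
 \sum_\tau\nu_\tau^{-1}\|R_jq-r_\tau\|_\tau^2\lesssim\sum_\tau\nu_\tau^{-1}\|\tilde q-r_\tau\|_\tau^2\lesssim\kappa^2 .
\end{equation}
Together with \eqref{eq:qr} and \eqref{eq:patch}, this is the first assertion.

By \eqref{eq:Rr} and an inverse inequality, $|R_jq|_j^2\lesssim\kappa^2+G$ with
$G=\sum_\tau\|w_j^{-1/2}\nabla r_\tau\|_\tau^2$. The function
$v=-\sum_\tau w_j^{-1}|\tau|\beta_\tau\nabla r_\tau\in V_j$ satisfies $b(v,q)=G$ and
$\|v\|_{1,j}^2\lesssim G$. This proves the second assertion.
\end{proof}

\begin{Lemma}
\label{lem:CS}
Let $i\le n$, $v\in V_i$, $q\in Q_i$, $z\in V\cap Z_n$, and let $\zeta\in Z_n$ be scalar. Then
\begin{gather*}
 |a(v,z)|\lesssim2^{-(n-i)/4}\|v\|_a\|z\|_{1,n},\\
 |b(z,q)|\lesssim2^{i-n}|q|_i\|z\|_n,\qquad |b(v,\zeta)|\lesssim2^{i-n}\|v\|_a\|\zeta\|_n .
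\end{gather*}
\end{Lemma}

\begin{proof}
On $\tau\in\T_i$, inverse inequalities and \eqref{eq:korn} give
\[
 |\tau|^{1/2}\big(\|\D v\|_{L^\infty(\tau)}+h_\tau\|\nabla^2v\|_{L^\infty(\tau)}\big)\lesssim\|\D v\|_\tau,
 \qquad h_\tau\|\nabla^2q\|_\tau\lesssim\|\nabla q\|_\tau .
\]
Hence $\|(I-E_n)\nabla q\|_\tau\lesssim2^{i-n}\|\nabla q\|_\tau$ and
$\|(I-E_n)\div v\|_\tau\lesssim2^{i-n}\|\D v\|_\tau$. The bounds for $b$ follow from
$E_nz=0$, $E_n\zeta=0$, $w_n\ge w_i$, $\nu_n\le\nu_i$, and \eqref{eq:inv}.

For $t\ge i$, (A2) and the Poincar\'e inequality in $L^1$ on the elements of $\T_t$ yield
\[
 \|\mu-E_t\mu\|_\tau^2\lesssim\mu_\tau\|\mu-E_t\mu\|_{L^1(\tau)}\lesssim2^{i-t}\mu_\tau^2|\tau| ,
\]
and likewise for $\varrho$. Comparing a product with the product of the element means, we get
\begin{equation}
\label{eq:prod}
 \|(I-E_t)(\mu\D v)\|_\tau\lesssim2^{-(t-i)/2}\mu_\tau\|\D v\|_\tau,\qquad
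 \|(I-E_n)(\varrho v)\|_\tau\lesssim2^{-(n-i)/2}\varrho_\tau\|v\|_\tau .
\end{equation}
The second bound settles the mass term of $a(v,z)$. For the viscous term, take
$t=\lfloor(i+n)/2\rfloor$ and write
\[
 \int_\Omega\mu\D v:\D z=\int_\Omega(I-E_t)(\mu\D v):\D z+\int_\Omega\mu\D v:E_t\D z .
\]
The first integral is bounded by \eqref{eq:prod}. For the second, Gauss' theorem on $\tau'\in\T_t$
and the trace inequality on the elements of $\T_n$ give
\[
 \|E_t\D z\|_{\tau'}^2\lesssim h_t^{-1}\|z\|_{\partial\tau'}^2
 \lesssim2^{t-n}\big(h_n^{-2}\|z\|_{\tau'}^2+\|\nabla z\|_{\tau'}^2\big).
\]
Both integrals thus gain the factor $2^{-(n-i)/4}$.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:approx}}

Let $x=(u,p)$, $j_0=\ell-n\ge\ell_*$, and $\kappa=2^n\|K_\ell x\|_\ell$. Then
\begin{equation}
\label{eq:data}
 |\B(x,(v,q))|\le\kappa\,(\|v\|_i+\|q\|_j)\qquad\text{for } v\in V_\ell,\ q\in Q_\ell,\ j_0\le i,j\le\ell .
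\end{equation}

\emph{Step 1: the velocity.} Put $u_{j_0}=I_{j_0}u$ and $\alpha_{j_0}=\|u\|_a$. For $j_0<i\le\ell$,
put $u_i=I_iu-I_{i-1}u\in V_i\cap Z_{i-1}$ and $\alpha_i=\|u_i\|_i$. Then $u=\sum_iu_i$ and
$\|u_i\|_a\lesssim\alpha_i$. For $j_0\le j\le\ell$, define
\[
 \Psi_j^2=\sum_{i=j_0}^j2^{-(j-i)/4}\alpha_i^2,\qquad \Phi_j^2=\Psi_j^2+\sum_{i=j+1}^\ell\alpha_i^2 .
\]
These definitions give
\begin{equation}
\label{eq:Phi}
 \Phi_j^2-\Phi_{j+1}^2=(1-2^{-1/4})\Psi_j^2,\qquad \Phi_{j+1}\le\Phi_j\le2^{1/8}\Phi_{j+1}.
\end{equation}
By Lemma~\ref{lem:vel}, $\Phi_{j_0}\lesssim\|u\|_a$. Moreover,
\begin{equation}
\label{eq:tail}
 \sum_{i>j}\alpha_i^2\lesssim\|u-I_ju\|_a^2,\qquad \|u-I_ju\|_{1,j}\lesssim\|u-I_ju\|_a\lesssim\Phi_j .
\end{equation}
The first two inequalities are Lemma~\ref{lem:vel} for $v=u-I_ju$. The last one holds because
$|a(u_i,u_t)|\lesssim2^{-|t-i|/4}\alpha_i\alpha_t$ by Lemma~\ref{lem:CS}. The same lemma and the
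Cauchy-Schwarz inequality give
\begin{equation}
\label{eq:low}
 |a(I_ju,z)|\lesssim\Psi_j\|z\|_{1,j}\qquad\text{for } z\in V\cap Z_j .
\end{equation}

\emph{Step 2: the pressure.} Let $j_0\le j<\ell$. For $z\in V_\ell\cap Z_j$ we have
\[
 b(z,p)=\B(x,(z,0))-a(u-I_ju,z)-a(I_ju,z)\lesssim(\kappa+\Phi_j)\|z\|_{1,j}.
\]
Lemma~\ref{lem:pres} therefore yields
\begin{equation}
\label{eq:ptail}
 \|p-R_jp\|_j\lesssim\kappa+\Phi_j .
\end{equation}
Put $p_{j_0}=R_{j_0}p$, and $p_i=R_ip-R_{i-1}p$ for $j_0<i<\ell$. Then $p_i\in Q_{i+1}$ and
\begin{equation}
\label{eq:pi}
 |p_i|_{i+1}\lesssim\kappa+\Phi_i .
\end{equation}
For $i>j_0$ this follows from \eqref{eq:inv} and \eqref{eq:ptail}. For $i=j_0$ it follows from the
second estimate of Lemma~\ref{lem:pres}, \eqref{eq:data}, and $\|u\|_a\le\Phi_{j_0}$.

\emph{Step 3: a Caccioppoli inequality between levels.} We truncate velocity and pressure on
different levels. Let $N\ge1$ be an integer to be fixed, let $j_0+N\le t\le\ell$, and put
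\[
 j=t-N,\qquad z=u-I_tu\in Z_t,\qquad \zeta=p-R_jp\in Z_j .
\]
In $\B(x,(z,-\zeta))$ the two terms $\pm b(z,\zeta)$ cancel, so that
\[
 \|z\|_a^2=\B(x,(z,-\zeta))-a(I_tu,z)+b(I_tu,\zeta)-b(z,R_jp).
\]
We have $\|z\|_{1,t}\lesssim\Phi_t$ and $\|\zeta\|_j\lesssim2^{N/8}(\kappa+\Phi_t)$. The first two
terms on the right are bounded by \eqref{eq:data} and \eqref{eq:low}. For the third term,
$|b(u_i,\zeta)|\lesssim2^{i-j}\alpha_i\|\zeta\|_j$ holds for $i\le j$ by Lemma~\ref{lem:CS}, and for
$j<i\le t$ by \eqref{eq:b}. Hence $|b(I_tu,\zeta)|\lesssim2^N\Psi_t\|\zeta\|_j$. The fourth term is
small because of the gap between $j$ and $t$. Indeed, by Lemma~\ref{lem:CS}, \eqref{eq:pi}, and
\eqref{eq:Phi},
\[
 |b(z,R_jp)|\lesssim\sum_{i=j_0}^j2^{i-t}\big(\kappa+2^{(t-i)/8}\Phi_t\big)\Phi_t
 \lesssim\kappa\Phi_t+2^{-7N/8}\Phi_t^2 .
\]
Together with \eqref{eq:tail} and $\Psi_t\le\Phi_t$, these bounds give
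\[
 \Phi_t^2\lesssim\Psi_t^2+\|z\|_a^2\lesssim2^{-7N/8}\Phi_t^2+4^N(\Psi_t+\kappa)(\Phi_t+\kappa),
\]
with constants independent of $N$. We fix $N=N(d,k,\Lambda)$ so large that the first term on the right
can be absorbed. Young's inequality then yields
\begin{equation}
\label{eq:cacc}
 \Phi_t^2\lesssim\Psi_t^2+\kappa^2\qquad\text{for } j_0+N\le t\le\ell .
\end{equation}

\emph{Step 4: hole filling.} By \eqref{eq:cacc} and \eqref{eq:Phi} there is
$s=s(d,k,\Lambda)\in(0,1]$ with
\[
 \Phi_{t+1}^2\le4^{-s}\Phi_t^2+\kappa^2\qquad\text{for } j_0+N\le t<\ell .
\]
Iteration gives $\Phi_\ell\lesssim2^{-sn}\|u\|_a+\kappa$. For $n\le N$ this already follows from
$\Phi_\ell\le\Phi_{j_0}$. Finally, $(I_{\ell-1}u,R_{\ell-2}p)\in X_{\ell-1}$, and \eqref{eq:ptail}
shows that
\[
 e(x)\le\alpha_\ell+\|p-R_{\ell-2}p\|_\ell\lesssim\Phi_\ell+\kappa .
\]
This proves the theorem. \qed

\subsection{Matrix-free Smoothers and Smoothing Property}
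\label{subsec:smooth}

In this subsection the level $\ell\ge\ell_*+1$ is fixed, and its index is mostly dropped.

\subsubsection{Scaled Chebyshev-Jacobi Smoothers}

Let $M\ne0$ be symmetric and positive semidefinite, let $D$ be a positive diagonal matrix, and let
$\beta=\lambda_{\max}(D^{-1}M)$. The scaled Chebyshev-Jacobi approximation of degree $n$ from
\cite{JLWZ} can be written as
\[
 \hat M^{-1}=\varphi_n\big((\beta D)^{-1}M\big)(\beta D)^{-1},\qquad
 \varphi_n(t)=\frac{C_{n+1}(3)-C_{n+1}(3-4t)}{(C_{n+1}(3)+1)\,t},
\]
where $C_{n+1}$ is the Chebyshev polynomial of the first kind. The matrix $\hat A$ belongs to $M=A$,
$D=D_A=\diag A$, and a degree $k_A$. The matrix $\hat S$ belongs to $M=B\hat A^{-1}B^T$, a degree
$k_S$, and one of
\[
 D_1=\diag(BD_A^{-1}B^T),\quad
 D_2=\sum_\tau P_\tau^T\diag\big(B_\tau(\diag A_\tau)^{-1}B_\tau^T\big)P_\tau,\quad
 D_3=\diag L_Q .
\]
Here $A_\tau$ and $B_\tau$ are the element matrices, and $P_\tau$ restricts to the pressure unknowns
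of $\tau$. The choices $D_1$ and $D_2$ are taken unchanged from \cite{JLWZ}. The third choice there is
the diagonal of the pressure mass matrix, which we have weighted by $(\mu_T+\gamma\varrho_Th_\ell^2)^{-1}$.

\begin{Lemma}
\label{lem:cheb}
For each of the three choices, \eqref{eq:S} holds with $c_S=c_S(d,k,\Lambda,k_A,k_S)$.
\end{Lemma}

\begin{proof}
In this proof, constants may depend on $k_A$ and $k_S$. On $[0,1]$ the polynomial $\varphi_n$ is
positive and satisfies $t\varphi_n(t)\le1$. Hence $\hat M\ge M$ and $\hat M\sim\beta D$; compare
\cite[Lemma~1]{JLWZ}. Elementwise scaling gives $A\lesssim L_V\sim D_A$ and $L_Q\sim D_3$. So
$\beta\sim1$ for the velocity block, and $\hat A\sim L_V$.

For a nodal basis function $\psi$ of $Q_\ell$, the corresponding entry of $D_1$ is
$\sim\sup_vb(v,\psi)^2/\|v\|_\ell^2$. By \eqref{eq:BP} this is
$\gtrsim|\psi|_\ell^2\sim\|\psi\|_\ell^2$, so $D_3\lesssim D_1$. The Cauchy-Schwarz inequality in the
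form $(\sum_\tau b_\tau)^2/\sum_\tau a_\tau\le\sum_\tau b_\tau^2/a_\tau$ gives $D_1\le D_2$. An inverse
inequality on each element gives $D_2\lesssim D_3$. Thus all three matrices are $\sim L_Q$. Finally,
$B\hat A^{-1}B^T\sim BD_A^{-1}B^T\lesssim L_Q$, and the diagonal of this matrix is $\sim D_1$. Hence
$\beta\sim1$ for the pressure block as well, and $\hat S\sim L_Q$.
\end{proof}

\subsubsection{Smoothing Property}

Since $B^T$ annihilates constants, the error iteration of \eqref{eq:uzawa} acts on $X_\ell$. There it
is the iteration of the same form in which the quadratic form of $\hat S$ is minimized over additive
constants. This operation preserves \eqref{eq:S}. Representing all forms in the inner product of
$X_\ell$, we have
\[
 \Sm=I-\hat K^{-1}K,\qquad
 \hat K=\begin{pmatrix}I&0\\ B\hat A^{-1}&I\end{pmatrix}
 \begin{pmatrix}\hat A&0\\0&-\hat S\end{pmatrix}
 \begin{pmatrix}I&\hat A^{-1}B^*\\0&I\end{pmatrix}.
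\]
By \eqref{eq:S} and $\|K\|\lesssim1$ we get $\|\hat K^{-1}\|\lesssim1$. Also $K\Sm=\Sm^*K$. The second
estimate of the next lemma is the smoothing property of Sch\"oberl and Zulehner \cite{SZ}. We include
a short proof, which also gives power boundedness.

\begin{Lemma}
\label{lem:SZ}
For $j\ge1$ we have $\|\Sm^j\|\lesssim1$ and $\|K\Sm^j\|\lesssim j^{-1/2}$.
\end{Lemma}

\begin{proof}
We have $\hat K-K=JW$ with $W=\diag(\hat A-A,\hat S-B\hat A^{-1}B^*)$ and $0\le W\lesssim I$. Put
$\|y\|_W^2=(Wy,y)$. The iterates $x^j=\Sm^jx$ satisfy
\begin{equation}
\label{eq:euler}
 x^j=\hat K^{-1}JWx^{j-1},\qquad W(x^{j-1}-x^j)=JKx^j .
\end{equation}
Testing the second identity with $x^j$ and using \eqref{eq:J}, we obtain
\[
 \|x^j\|_W^2+\|x^{j-1}-x^j\|_W^2\le\|x^{j-1}\|_W^2 .
\]
So $\Sm$ is nonexpansive in this seminorm, and the numbers $\|x^{j-1}-x^j\|_W$ do not increase.
Summation gives $j\|x^{j-1}-x^j\|_W^2\le\|x\|_W^2$. Both claims now follow from \eqref{eq:euler} and
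$\|Wy\|\lesssim\|y\|_W\lesssim\|y\|$.
\end{proof}

Theorem~\ref{thm:approx} contains the energy seminorm, so we must also control the smoother in that
seminorm. This costs a power of
\[
 \lambda=\log m\ge1 .
\]
The spectrum of $H$ lies in $[1/m,\|K\|+1]$ and is covered by $\lesssim\lambda$ disjoint intervals
$[t,2t)$. We call the corresponding spectral subspaces \emph{bands}. If $x$ lies in one band, then
\eqref{eq:equiv} gives
\begin{equation}
\label{eq:band}
 |x|^2\lesssim\|Kx\|\|x\|\le2\|H^{1/2}x\|^2 .
\end{equation}
Summing over the bands and using the Cauchy-Schwarz inequality, we get
\begin{equation}
\label{eq:log}
 |x|\lesssim\lambda^{1/2}\|H^{1/2}x\|\qquad\text{for all }x\in X_\ell .
\end{equation}

\begin{Lemma}
\label{lem:smooth}
For $x\in X_\ell$ and $0\le j\le m$,
\begin{align}
 \tn{\Sm^jx}&\lesssim\lambda^{1/2}\tn{x},\label{eq:s1}\\
 \tn{\Sm^mx}&\lesssim\|x\|_a+\lambda^{1/2}\|H^{-1/2}Kx\|,\label{eq:s2}\\
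 \tn{\Sm^mx}&\lesssim m^{-1/4}\|x\| .\label{eq:s3}
\end{align}
\end{Lemma}

\begin{proof}
From $K\Sm^j=(\Sm^j)^*K$ we get $\|K\Sm^jx\|\lesssim\|Kx\|$, and so $\|H\Sm^jH^{-1}\|\lesssim1$.
Interpolation with $\|\Sm^j\|\lesssim1$ gives $\|H^{1/2}\Sm^jH^{-1/2}\|\lesssim1$. Passing to the
adjoint, we find
\[
 \|H^{-1/2}K\Sm^jx\|\lesssim\|H^{-1/2}Kx\| .
\]
The operator $N_j=(I-\Sm^j)K^{-1}=\sum_{i<j}\Sm^i\hat K^{-1}$ is self-adjoint, with
$\|N_j\|\lesssim m$ and $\|KN_j\|\lesssim1$. Hence $\|HN_j\|\lesssim1$. The self-adjoint operator
$H^{1/2}N_jH^{1/2}$ is similar to $HN_j$, so its norm is $\lesssim1$ as well. By \eqref{eq:log},
\[
 \|x-\Sm^jx\|_a\lesssim\lambda^{1/2}\|H^{1/2}N_jKx\|\lesssim\lambda^{1/2}\|H^{-1/2}Kx\| .
\]
These estimates prove \eqref{eq:s1}.

By Lemma~\ref{lem:SZ}, $\|H^{1/2}\Sm^m\|^2\le\|H\Sm^m\|\|\Sm^m\|\lesssim m^{-1/2}$. Passing to the
adjoint gives $m^{1/4}\|K\Sm^mx\|\lesssim\|H^{-1/2}Kx\|$, and \eqref{eq:s2} follows.

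Finally, both $\|y\|_a^2$ and $\|H^{-1/2}Ky\|^2$ are at most $\|Ky\|\|y\|$. With $y=\Sm^mx$,
Lemma~\ref{lem:SZ} gives \eqref{eq:s3}.
\end{proof}

\subsection{Convergence of the W-cycle}
\label{subsec:proof}

Let $\ell\ge\ell_*+2$. Operators and norms without index belong to level $\ell$, and the index $c$
stands for level $\ell-1$. It remains to compare the norms of neighboring levels.

\begin{Lemma}
\label{lem:transfer}
For $x\in X_\ell$ and $x_c\in X_{\ell-1}$,
\[
 \tn{\Pi x}_c\lesssim\lambda\,\tn{x},\qquad \tn{\Sm^mx_c}\lesssim\lambda^{3/2}\tn{x_c}_c .
\]
\end{Lemma}

\begin{proof}
Let $P$ be the orthogonal projection of $X_\ell$ onto $X_{\ell-1}$. By \eqref{eq:equiv} and
Theorem~\ref{thm:approx},
\begin{equation}
\label{eq:P}
 |\B(x_c,x-Px)|\lesssim|x_c|_c\,e(x)\lesssim|x_c|_c\,|x| .
\end{equation}
We claim that
\begin{equation}
\label{eq:half}
 \|H^{1/2}x_c\|\lesssim\lambda\|H_c^{1/2}x_c\|_c,\qquad \|H_c^{1/2}Px\|_c\lesssim\lambda\|H^{1/2}x\| .
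\end{equation}
Let $x_c$ lie in one band of $H_c$, and put $y=\operatorname{sign}(K)x_c$. Then $\|y\|=\|x_c\|$ and
$\|H^{1/2}y\|=\|H^{1/2}x_c\|$. By \eqref{eq:P}, \eqref{eq:band}, and \eqref{eq:log},
\begin{align*}
 \|H^{1/2}x_c\|^2&=\B(x_c,y-Py)+\B(x_c,Py)+m^{-1}\|x_c\|^2\\
 &\lesssim|x_c|_c|y|+\|K_cx_c\|_c\|x_c\|_c+m^{-1}\|x_c\|_c^2\\
 &\lesssim\lambda^{1/2}\|H_c^{1/2}x_c\|_c\|H^{1/2}x_c\|+\|H_c^{1/2}x_c\|_c^2 .
\end{align*}
Similarly, let $x$ lie in one band of $H$, and put $y_c=\operatorname{sign}(K_c)Px$. Then
\begin{align*}
 \|H_c^{1/2}Px\|_c^2&=-\B(x-Px,y_c)+\B(x,y_c)+m^{-1}\|Px\|_c^2\\
 &\lesssim\lambda^{1/2}\|H^{1/2}x\|\|H_c^{1/2}Px\|_c+\|H^{1/2}x\|^2 .
\end{align*}
So \eqref{eq:half} holds on each band with $\lambda^{1/2}$ in place of $\lambda$. Summation over the
bands costs another factor $\lambda^{1/2}$, and the claim is proved.

By the first bound in \eqref{eq:half},
\[
 \|H_c^{-1/2}K_c\Pi x\|_c=\sup_{0\ne y_c\in X_{\ell-1}}\frac{\B(x,y_c)}{\|H_c^{1/2}y_c\|_c}\lesssim\lambda\|H^{-1/2}Kx\| .
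\]
Moreover, $\|K_c\Pi x\|_c\le2\|Kx\|$, and $\|\Pi x\|_a\lesssim\|x\|_a+e(x)\lesssim|x|$ by
\eqref{eq:cea}. This proves the first assertion.

For $y\in X_\ell$, the estimates \eqref{eq:P}, \eqref{eq:log}, and \eqref{eq:half} give
\[
 |\B(x_c,y)|\lesssim|x_c|_c|y|+\|H_c^{-1/2}K_cx_c\|_c\|H_c^{1/2}Py\|_c\lesssim\lambda\,\tn{x_c}_c\|H^{1/2}y\| .
\]
Thus $\|H^{-1/2}Kx_c\|\lesssim\lambda\tn{x_c}_c$, and the second assertion follows from \eqref{eq:s2}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Let $\ell>\ell_0$. We apply Theorem~\ref{thm:approx} with
$n=\min\{\ell-\ell_*,\,2+\lfloor\frac18\log_2m\rfloor\}$. Since $2^{(1+s)n}\lesssim m^{1/4}$,
\begin{equation}
\label{eq:eta}
 e(x)\lesssim\eta\,\big(\|x\|_a+m^{1/4}\|Kx\|\big)\qquad\text{with }\eta=m^{-s/8}+2^{-s\ell_0}.
\end{equation}

\emph{The two-grid step.} By \eqref{eq:cea} and \eqref{eq:eta}, the functional
$y\mapsto\B(x-\Pi x,y)$ has norm $\lesssim\eta^2\tn x$ with respect to the Hilbert norm
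$(\|y\|_a^2+m^{1/2}\|Ky\|^2)^{1/2}$. Let $g=(g_u,g_p)\in X_\ell$ be its Riesz representative. Then
$\|g_u\|_a+m^{1/4}\|Kg\|\lesssim\eta^2\tn x$ and
\[
 \B(x-\Pi x,y)=a(g_u,v)+\B(m^{1/2}Kg,y)\qquad\text{for all }y=(v,q)\in X_\ell .
\]
Hence $x-\Pi x=x'+m^{1/2}Kg$, where $x'$ solves $\B(x',y)=a(g_u,v)$ for all $y$. By \eqref{eq:J} we
have $\|x'\|_a\le\|g_u\|_a$, and by \eqref{eq:log} we have
$\|H^{-1/2}Kx'\|\lesssim\lambda^{1/2}\|g_u\|_a$. Applying \eqref{eq:s2} to $x'$ and \eqref{eq:s3} to
$m^{1/2}Kg$, we arrive at
\begin{equation}
\label{eq:tg}
 \tn{\Sm^m(I-\Pi)x}\lesssim\lambda\|g_u\|_a+m^{1/4}\|Kg\|\lesssim\lambda\eta^2\tn x .
\end{equation}

\emph{The recursion.} Let $\sigma_\ell$ be the operator norm of $M_\ell$ with respect to
$\tn\cdot_\ell$. From \eqref{eq:W}, \eqref{eq:s1}, \eqref{eq:tg}, and Lemma~\ref{lem:transfer} we
obtain, with some $c_0=c_0(d,k,\Lambda,c_S)\ge1$,
\[
 \sigma_{\ell_0}=0,\qquad \sigma_\ell\le c_0\lambda^{3/2}\eta^2+c_0\lambda^3\sigma_{\ell-1}^2 .
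\]
If $4c_0^2\lambda^{9/2}\eta^2\le1$, induction gives $\sigma_\ell\le2c_0\lambda^{3/2}\eta^2$ for all
$\ell$. This is the first estimate in (a), with $\theta=s/4$ and $C\ge8c_0^2$. The second follows from
$|x|\lesssim\tn x\lesssim\sqrt m\,|x|$, which is a consequence of \eqref{eq:equiv} and $H\ge m^{-1}I$.
Both $\Sm$ and $\Pi$ are symmetric with respect to $\B$. By induction, interchanging $m$ and $m'$
therefore replaces $M_\ell$ by its $\B$-adjoint, which has the same spectrum.

\emph{Part (b).} Constants may now depend on $\T_0$, $\mu$, and $\varrho$. It suffices to prove
\eqref{eq:eta} with $\eta=m^{-s/8}$. If $n=2+\lfloor\frac18\log_2m\rfloor$, this is
Theorem~\ref{thm:approx}. Otherwise $2^\ell\lesssim m^{1/8}$. The ratio $\max w_\ell/\min w_\ell$ is
bounded independently of $\gamma$ and $\ell$. Hence the inequalities of Friedrichs, Korn, and
Poincar\'e on $\Omega$ give $\|x\|\lesssim2^\ell|x|$. By \eqref{eq:equiv} it follows that
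$|x|\lesssim2^\ell\|Kx\|$, and so
\[
 e(x)\lesssim|x|\lesssim m^{-1/8}\,m^{1/4}\|Kx\| . \qedhere
\]
\end{proof}

\section{An Example: Long Channels}
\label{sec:channel}

Let $\Omega=(0,L)\times(0,1)$ with an integer $L\ge2$, let $\T_0$ consist of unit squares, and take
$\mu=\varrho=\gamma=1$ and $\D=\nabla$. The LBB constant tends to zero as $L\to\infty$. Nevertheless,
(A1)--(A3) hold with $\Lambda=\sqrt2$ and $\ell_*=0$, so the bound of Theorem~\ref{thm:main}(a) is
uniform in $L$. We show that this bound would be false without the term containing $\ell_0$. The
reason is that a coarse mesh overestimates the flow resistance of the channel, which a bounded number
of smoothing steps cannot repair.

\begin{Proposition}
\label{prop:channel}
In this example, let \eqref{eq:S} hold with $c_S$ independent of $L$. For infinitely many $\ell_0$
there is $c(\ell_0,k)>0$ such that, with $\ell=\ell_0+1$,
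\[
 \liminf_{L\to\infty}\ \sup_{0\ne x\in X_\ell}\frac{\tn{M_\ell x}_\ell}{\tn x_\ell}\ge c(\ell_0,k)
 \qquad\text{for all } m\ge3,\ 0\le m'\le m .
\]
\end{Proposition}

\begin{proof}
Let $\vartheta_j$ be the minimum of $\int_0^1(\phi'^2+\phi^2)$ over all $\phi\in H^1_0(0,1)$ with
$\int_0^1\phi=1$ that are piecewise polynomials of degree $k$ on $2^j$ equal cells. Let $\phi_j$ be
the minimizer. The $\vartheta_j$ are nonincreasing and tend to the minimum over $H_0^1(0,1)$. The
unique minimizer there contains a hyperbolic cosine and is not piecewise polynomial. Hence
$\vartheta_{\ell_0}>\vartheta_{\ell_0+1}$ for infinitely many $\ell_0\ge1$. Fix such an $\ell_0$.
Below, $O(\cdot)$ refers to $L\to\infty$ with all other data fixed.

For $j\in\{\ell_0,\ell\}$, let $x_j=(u_j,p_j)\in X_j$ solve
\[
 \B(x_j,(v,q))=G(q):=-\int_\Omega\partial_1q\qquad\text{for all }(v,q)\in X_j .
\]
Then $x_{\ell_0}=\Pi x_\ell$ and $\B(x_j,x_j)=-\|u_j\|_a^2$. Moreover, $u_j$ minimizes $\|v\|_a$ over
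$V_j$ subject to $b(v,\cdot)=G$ on $Q_j$. We claim that
\begin{equation}
\label{eq:resist}
 \|u_j\|_a=\sqrt{\vartheta_jL}+O(1).
\end{equation}
The choice $q=\xi_1$ shows that the first component of $u_j$ has integral $L$. The definition of
$\vartheta_j$ on each cross section and Jensen's inequality then give $\|u_j\|_a^2\ge\vartheta_jL$.
Conversely, let $\chi(\xi_1)=\min\{1,\xi_1,L-\xi_1\}$ and $v=(\chi(\xi_1)\phi_j(\xi_2),0)\in V_j$.
Then $\|v\|_a^2=\vartheta_jL+O(1)$ and
\[
 b(v,q)-G(q)=\int_\Omega(1-\chi)\phi_j\,\partial_1q+\int_0^1(1-\phi_j)\big(q(L,\cdot)-q(0,\cdot)\big).
\]
As $1-\phi_j$ has mean zero, the trace and Poincar\'e inequalities on the two end squares bound this
by $O(1)\|\nabla q\|_\Omega$. By \eqref{eq:BP}, a correction of norm $O(1)$ makes $v$ admissible. This
proves \eqref{eq:resist}.

Let $x=x_\ell$. Since $G$ is a difference of integrals over the two ends, $\|Kx\|=O(1)$. Consequently,
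$\tn x=\sqrt{\vartheta_\ell L}+O(1)$ and $|x-\Sm^ix|=O(1)$ for $i\le m$. By \eqref{eq:cea},
$e(\cdot)\lesssim|\cdot|$, and \eqref{eq:resist},
\[
 \B(M_\ell x,x)=\B\big((I-\Pi)\Sm^{m'}x,\Sm^mx\big)=\B(x-\Pi x,x)+O(\sqrt L)
 =(\vartheta_{\ell_0}-\vartheta_\ell)L+O(\sqrt L).
\]
On the other hand, for every $y=(v,q)\in X_\ell$,
\[
 |\B(y,x)|=|G(q)|\le\sqrt L\,\|\nabla q\|_\Omega\lesssim2^\ell\sqrt L\,\tn y ,
\]
with a constant independent of $m$. Taking $y=M_\ell x$, we see that the lower limit in the assertion
is $\gtrsim2^{-\ell}(\vartheta_{\ell_0}-\vartheta_\ell)/\sqrt{\vartheta_\ell}$.
\end{proof}

\section{Conclusions and Outlook}
\label{sec:concl}

Under (A1)--(A3), with enough smoothing steps and a fixed resolution of each macro element on the
coarsest level, the convergence rate of the matrix-free W-cycle of \cite{JLWZ} is bounded in terms of
local data only. The global geometry, the time step, and the size of quasi-monotone jumps do not
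enter, and no elliptic regularity is needed. The result also covers trilinear hexahedra.

Several questions remain open. The proof gives no realistic values for $m$ and $\ell_0$, and we do not
know whether the logarithmic factor is necessary. The constants depend on $k$ and on the aspect ratio
of the elements. The V-cycle, outflow boundaries, and coefficients that violate (A3), such as
high-contrast checkerboards, are not covered. Finally, the coarsest problem is assumed to be solved
exactly, and its size is proportional to the number of macro elements.

\appendix
\section{Discrete inf-sup Conditions}
\label{app}

We need inf-sup conditions only on single refined elements. The first one is of the type introduced in
\cite{BP}; related results for the $\mathcal Q_k$-$\mathcal Q_{k-1}$ family are collected in
\cite[Appendix~A]{JLWZ}. The second one follows from it by the argument of Verf\"urth
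\cite{VerfuerthFE}. Recall that $V_\ell(\tau)$ consists of the functions in $V_\ell$ supported in
$\tau$.

\begin{Lemma}
\label{lem:infsup}
The number $\epsilon_0=\epsilon_0(d,k,\Lambda)$ in the definition of $\ell_*$ can be chosen such that
the following holds for $\ell_*\le j<\ell$, $\tau\in\T_j$, and $q\in Q_\ell$:
\[
 \|\nabla q\|_\tau\lesssim\sup_{0\ne v\in V_\ell(\tau)}\frac{b(v,q)}{\|v\|_\tau},\qquad
 \|q-E_jq\|_\tau\lesssim\sup_{0\ne v\in V_\ell(\tau)}\frac{b(v,q)}{\|\nabla v\|_\tau}.
\]
Moreover, any two outer unit normals on the same face of $\tau$ have inner product at least $1/2$.
\end{Lemma}

\begin{proof}
The normals on a face are positive multiples of $DF_\tau^{-T}\hat{\mathbf n}$ with a fixed vector
$\hat{\mathbf n}$. So the last statement holds for small $\epsilon_0$.

It suffices to prove the first estimate for $j=\ell-1$, since the general case follows by summation.
Let $\hat q=q\circ F_\tau$. On $[0,1]$, consider the hat function $\psi(t)=1-|2t-1|$ and the piecewise
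quadratic function $\psi(1-\psi)$, which vanishes at $0$, $1/2$, and $1$. Define
\[
 \hat v_i=(1-\psi(\hat\xi_i))\prod_{r=1}^d\psi(\hat\xi_r)\ \partial_i\hat q,\qquad i=1,\dots,d .
\]
Each $\hat v_i$ is continuous, has degree at most $k$ in each variable on the $2^d$ subcubes, and
vanishes on the boundary of the cube. We have $|\hat v|\le|\nabla\hat q|$. By equivalence of norms in
finite dimensions, $\int\hat v\cdot\nabla\hat q\ge c_1\int|\nabla\hat q|^2$ with $c_1=c_1(d,k)>0$.

Let $F'$ be the Jacobian of $F_\tau$ at the center of the cube, and put
$v=-(F'\hat v)\circ F_\tau^{-1}\in V_\ell(\tau)$. For small $\epsilon_0$, the ratio
$|\det DF_\tau|/|\det F'|$ lies in $[1/2,2]$. As $\hat v\cdot\nabla\hat q\ge0$ pointwise,
\[
 b(v,q)=\int_{[0,1]^d}\nabla\hat q\cdot(DF_\tau^{-1}F'\hat v)\,|\det DF_\tau|
 \ge\Big(\frac{c_1}2-2\epsilon_0\Big)|\det F'|\int_{[0,1]^d}|\nabla\hat q|^2 .
\]
For $\epsilon_0\le c_1/8$, scaling gives $b(v,q)\gtrsim h_\tau^2\|\nabla q\|_\tau^2$ and
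$\|v\|_\tau\lesssim h_\tau^2\|\nabla q\|_\tau$. This proves the first estimate.

For the second estimate, let $q_0=(q-E_jq)|_\tau$, and denote the supremum by $\kappa$. A bounded right
inverse of the divergence on the cube and the Piola transformation provide $z\in H_0^1(\tau)^d$ with
$\div z=q_0$ and $\|\nabla z\|_\tau\lesssim\|q_0\|_\tau$. Its Scott-Zhang interpolant
$v\in V_\ell(\tau)$ satisfies $\|\nabla v\|_\tau+h_\ell^{-1}\|z-v\|_\tau\lesssim\|q_0\|_\tau$.
Therefore
\[
 \|q_0\|_\tau^2=b(v,q)-\int_\tau(z-v)\cdot\nabla q\lesssim\big(\kappa+h_\ell\|\nabla q\|_\tau\big)\|q_0\|_\tau .
\]
The first estimate and an inverse inequality give $h_\ell\|\nabla q\|_\tau\lesssim\kappa$, which
completes the proof.
\end{proof}

\end{document}
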